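\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{Optimal Convergence Rate of Uncoupled Learning for Matching in Cooperative D2D Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cellular users (CUs) can pay device-to-device (D2D) pairs for relaying with a share of their transmission time. For unknown relay rates, Yuan, Yang, Feng and Hu gave a learning algorithm that broadcasts all proposals and reaches a stable matching in probability. We determine the best possible rate of this convergence, including its constant, and attain it without the broadcast. In our algorithm, each CU sees only the outcomes of its own proposals. If the rates obey a known second-moment bound and some cooperation is profitable, the matching at period $t$ is unstable with probability at most $(C^*+o(1))/t$. The constant $C^*$ is explicit, ties are allowed, and no uniformly good algorithm has a smaller constant, even a centralized one. If no cooperation is profitable, we show that removing the broadcast can cost a factor arbitrarily close to the size of the smaller side of the market.
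\end{abstract}

\begin{IEEEkeywords}
Cooperative D2D communication, stable matching, uncoupled learning, last-iterate convergence.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{I}{n} cooperative D2D communication, a D2D pair forwards the uplink data of a CU and receives part of the frame in return. With $M$ CUs and $N$ D2D pairs, a lasting arrangement must be a stable matching (SM). The CUs, however, can find out how good a relay is only by using it.

Yuan \emph{et al.} \cite{Yuan} formulated this problem and proposed the algorithm EBRI-Q. Their main result \cite[Theorem 3]{Yuan} states that the time allocations converge almost surely to the Nash bargaining solution (NBS), and that the probability $p_t$ of an unstable matching at period $t$ tends to zero. It gives no rate, and it requires every CU to observe all proposals. Moreover, a CU with memory length $L$ outbids the others at a random relay with probability of order $t^{-1/(ML)}$. The realized matching is therefore unstable with at least this order of probability whenever some CU and some D2D pair are partners in no SM. For $M=L=4$, as simulated in \cite{Yuan}, the order is $t^{-1/16}$.

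Later work on bandits in matching markets \cite{LMJ,LRMJ,MSM,KL} mainly bounds cumulative losses. For general markets with strict preferences, Basu \cite{Basu} proves $\sum_{t\le T}p_t=O(N\Delta^{-2}\ln T)$ using two shared flags, where $\Delta$ is a preference gap. He also gives an instance-dependent lower bound and leaves a tight bound open. Chen \emph{et al.} \cite{CGZ} obtain $O(N^4\Delta^{-2}\ln T)$ from private feedback and without a common clock. Such bounds do not imply $p_t\to0$, because they allow exploration or signaling at predictable times. The uncoupled dynamics for general markets in \cite{ES,SFM} reach an SM with a prescribed high probability. For a single learner, $\epsilon$-greedy has error $O(1/t)$ at each period if the gap is known \cite{ACF}; see also \cite{ZHZ}.

This paper determines the optimal decay of $p_t$ in the market of \cite{Yuan}. Theorem~\ref{thm:lower} shows that $\limsup_t tp_t\ge C^*$ for all uniformly good algorithms, including centralized ones. Our main result, Theorem~\ref{thm:main}, gives an algorithm without broadcast or shared randomness. It has both convergence properties of \cite{Yuan} whenever the rates have finite means. Under a known second-moment bound it has $p_t=O(\ln t/t)$, and
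\[
\limsup_{t\to\infty}\,tp_t=C^*
\]
as soon as one cooperation is profitable. It then attains the optimal cumulative constant as well. Theorem~\ref{thm:empty} shows that the profitability condition cannot be dropped. To our knowledge, this is the first exact per-period rate for learning an SM.

Several ingredients are borrowed. The lower bound uses the change of measure of \cite{LR,BK}, and exploring at the rates prescribed by a lower bound goes back to \cite{GL}. Our treatment of multiple SMs follows the idea of a fixed order on correct answers in \cite{DK}. The statistic for moment-bounded laws is from \cite{AJG,AJK}, and truncated means are used as in \cite{BCL}. Signaling by collisions appears in \cite{BP}, and it attains the centralized cumulative constant for multiplayer bandits in \cite{PW}. Carrying information in the timing of events is classical \cite{AV}. The new step is to combine timing with one-time pads, so that the CUs exchange estimates and agree on random exploration times while disturbing each period with probability only $o(1/t)$.

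\section{System Model and Problem Formulation}
\subsection{System Model}
A \emph{link} $e=(m,n)$ consists of a CU and a D2D pair. A \emph{matching} is a set of disjoint links, and $\mu(m),\mu(n)$ denote partners in a matching $\mu$. CU $m$ has expected direct rate $R^0_m>0$. Each cooperation over $e$ gives CU $m$ a sample of the relay rate, drawn from an unknown law $\nu_e$ on $[0,\infty)$ with finite mean $R_e$. Samples are independent across links and periods.

The D2D pair receives a time allocation $\alpha\in[\alpha_L,\alpha_U]$, where $0<\alpha_L<\alpha_U<1$. The utility of the CU is $(1-\alpha)R_e-R^0_m$. The utility of D2D pair $n$ is $\alpha$ times a positive constant depending only on $n$. Unmatched users have utility zero.

At each period $t$, a CU either stays idle or offers a time allocation to one D2D pair. A D2D pair that has offers accepts a largest one, breaking ties by a fixed rule. The accepted links form the matching $\mu_t$.

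\emph{Information Assumption:} Fix $B>0$. CU $m$ knows $t$, $m$, $M$, $N$, $\alpha_L$, $\alpha_U$, $B$ and $R^0_m$. It observes whether its own proposal is accepted and, if so, its own sample. The private randomness of different CUs is independent. An algorithm that uses only this information is \emph{uncoupled}.

Let $\cP$ be the set of laws on $[0,\infty)$ with second moment at most $B$. A market is \emph{$B$-bounded} if every $\nu_e$ lies in $\cP$. Since $\ln^2(1+x)\le x$, the rates in \cite{Yuan} satisfy this under any fading law when $B$ bounds the mean signal-to-noise ratios.

\subsection{Matching Based Framework}
Put $\rho_e=R_e/R^0_m$. The NBS time allocation of \cite{Yuan} is $\alpha^*_e=a(\rho_e)$, where
\[
a(x)=\max\bigl\{\alpha_L,\min\{\alpha_U,(1-1/x)/2\}\bigr\}
\]
and $a(0)=\alpha_L$. Preferences are given by the utilities at $\alpha^*_e$. A link is \emph{acceptable} if it gives its CU positive utility.

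\begin{definition}
A matching is \emph{stable} if all its links are acceptable and there is no other link whose two users both strictly prefer it to their situation in the matching. The set of SMs is $\cS$, and $p_t=\Pr\{\mu_t\notin\cS\}$.
\end{definition}

Let $\rho_0=1/(1-\alpha_L)$, $\rho_L=1/(1-2\alpha_L)_+$ and $\rho_U=1/(1-2\alpha_U)_+$, with $1/0=\infty$. Define $\psi(y)=\max\{y,\rho_L\}$ for $y<\rho_U$, and $\psi(y)=\infty$ otherwise. For a real $M\times N$ matrix $x$ and $e=(m,n)\notin\mu$, let
\[
\sigma_e(\mu;x)=\max\bigl\{\rho_0,\ x_{m\mu(m)},\ \psi(x_{\mu(n)n})\bigr\},
\]
omitting any term that refers to a missing partner. Call $\mu$ \emph{$x$-stable} if $x_e>\rho_0$ for all $e\in\mu$ and $x_e\le\sigma_e(\mu;x)$ for all $e\notin\mu$. Scalars are added to matrices entrywise.

\begin{lemma}\label{lem:sm}
(i) The SMs are the $\rho$-stable matchings. (ii) An $x$-stable matching exists for every $x$. (iii) $\sigma_e(\mu;x)$ is a nondecreasing function of the entries of $x$ on $\mu$, and $\sigma_e(\mu;\rho+\eta)\le\sigma_e(\mu;\rho)+\eta$ for all small $\eta>0$.
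\end{lemma}
\begin{IEEEproof}
The utility of the CU is $R^0_m[(1-a(\rho_e))\rho_e-1]$. This is continuous and piecewise linear in $\rho_e$, has positive slopes, and vanishes at $\rho_0$. Also, $a(y')>a(y)$ if and only if $y'>\psi(y)$. This proves (i). For (ii), repeatedly add a link with the largest $x_e>\rho_0$ among those disjoint from the links already chosen, and use $\psi(y)\ge y$. Part (iii) holds because $y<\rho_U$ implies $y+\eta<\rho_U$ for small $\eta$.
\end{IEEEproof}

We now define the optimal constant. For a law $\nu$ on $[0,\infty)$ and $\tau\in(0,\infty]$, let
\[
K(\nu,\tau)=\inf\{\KL(\nu\|q):q\in\cP,\ \E_qX>\tau\}.
\]
This is nondecreasing in $\tau$ and infinite for $\tau\ge\sqrt B$. Let $\cF$ be the union of all SMs. For $\mu\in\cS$ and $e=(m,n)\notin\cF$, put
\[
\tau_e(\mu)=R^0_m\sigma_e(\mu;\rho),\qquad w_e(\mu)=\frac1{K(\nu_e,\tau_e(\mu))},
\]
and put $w_e(\mu)=0$ for $e\in\cF$. Thus $\tau_e(\mu)$ is the rate above which $e$ would block $\mu$. Writing $\|v\|$ for the largest row or column sum of a nonnegative matrix $v$, define
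\begin{equation}\label{eq:C}
C^*=\min_{\mu\in\cS}\|w(\mu)\|.
\end{equation}

\begin{lemma}\label{lem:finite}
In a $B$-bounded market, $C^*\le4B\max\{M,N\}/\Delta^2$, where $\Delta=\max_{\mu\in\cS}\min_{e\notin\cF}(\tau_e(\mu)-R_e)$. If no link has $\rho_e=\rho_0$, then $\Delta>0$ and so $C^*<\infty$.
\end{lemma}
\begin{IEEEproof}
For $\nu,q\in\cP$, the Cauchy--Schwarz inequality gives
\[
(\E_qX-\E_\nu X)^2\le4B\!\int\!(\sqrt{d\nu}-\sqrt{dq})^2\le4B\,\KL(\nu\|q).
\]
This proves the first claim. For the second, obtain $x$ from $\rho$ by adding $\eta>0$ outside $\cF$, and let $\mu$ be $x$-stable. For small $\eta$, we have $\rho_e+\eta>\rho_0$ on $\mu$ and $\rho_e\le\sigma_e(\mu;\rho)+\eta$ off $\mu$. There are finitely many matchings and no $\rho_e$ equals $\rho_0$, so $\mu\in\cS$ if $\eta$ is small enough. Then $x=\rho$ on $\mu$. Hence $\rho_e+\eta\le\sigma_e(\mu;\rho)$ for all $e\notin\cF$.
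\end{IEEEproof}

\section{Learning for Matching at the Optimal Rate}
Throughout, $c>0$, the constants in $O(\cdot)$, and the meaning of ``large'' are deterministic and may depend on the market.

\subsection{Lower Bound}
Let $Z_T$ be the number of periods $t\le T$ with $\mu_t\notin\cS$. An algorithm is \emph{uniformly good} if $\E Z_T=o(T^\gamma)$ for every $\gamma>0$ in every $B$-bounded market.

\begin{theorem}\label{thm:lower}
In a $B$-bounded market, every uniformly good algorithm, even a centralized one, satisfies
\[
\limsup_{t\to\infty}tp_t\ \ge\ \liminf_{T\to\infty}\frac{\E Z_T}{\ln T}\ \ge\ C^*.
\]
\end{theorem}
\begin{IEEEproof}
The first inequality follows from $\E Z_T=\sum_{t\le T}p_t$. Let $N_e(T)$ count the samples of $e$ up to $T$. For each $\mu\in\cS$, take a finite matrix $v(\mu)\ge0$ whose positive entries satisfy $v_e(\mu)<w_e(\mu)$. We claim that
\begin{equation}\label{eq:need}
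\Pr\{\exists\mu\in\cS\ \forall e:\ N_e(T)\ge v_e(\mu)\ln T\}\to1.
\end{equation}

Let $A_\mu$ be the event that $\mu_t=\mu$ in at least $T/(2|\cS|)$ of the first $T$ periods. Since $\Pr\{Z_T>T/2\}\to0$, some $A_\mu$ with $\mu\in\cS$ occurs with probability tending to one.

Fix $\mu$ and $e$ with $v=v_e(\mu)>0$. Choose $\gamma>0$ and $q\in\cP$ with mean above $\tau_e(\mu)$ such that $v\,\KL(\nu_e\|q)\le1-3\gamma$. Let $\Pr'$ refer to the market in which $q$ replaces $\nu_e$. As $e\notin\mu$, the threshold of $e$ is unchanged, so $e$ blocks $\mu$ in that market. Markov's inequality gives $\Pr'(A_\mu)=o(T^{\gamma-1})$.

Let $\Gamma_s$ be the sum of $\ln(d\nu_e/dq)$ over the first $s$ samples of $e$. By the strong law, $\max_{s\le v\ln T}\Gamma_s\le(1-2\gamma)\ln T$ with probability tending to one. A change of measure now yields
\[
\Pr\{A_\mu,\,N_e(T)<v\ln T\}\le o(1)+T^{1-2\gamma}{\Pr}'(A_\mu)\to0.
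\]
This proves \eqref{eq:need}.

A period that uses a link outside $\cF$ is unstable, and links sharing a user occupy different periods. The event in \eqref{eq:need} therefore implies $Z_T\ge\min_\mu\|v(\mu)\|\ln T$. Let $v(\mu)$ increase to $w(\mu)$.
\end{IEEEproof}

\subsection{Coordination at Random Times}
\emph{Epoch} $k$ is the interval $[T_k,T_{k+1})$, where $T_k=2^{k^2}$. Put $\ell_k=\ln(T_{k+1}/T_k)=(2k+1)\ln2$. At the start of the epoch, all CUs know
\begin{itemize}
\item a \emph{base} matching $\bar\mu_k$;
\item a list $\cL_k$ of at most $Dk^3$ matchings, where $D$ depends only on $M,N$;
\item a \emph{seed} $U_k$, uniform on the multiples of $T_k^{-2}$ in $[0,1)$ and independent of $(\bar\mu_k,\cL_k)$.
\end{itemize}
Section~\ref{sec:alg} explains how this knowledge is maintained.

To \emph{play} a matching, each unmatched CU stays idle and each matched CU makes the following offer on its link $e$:
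\begin{equation}\label{eq:offer}
\alpha^t_e=\Bigl(1-\frac1t\Bigr)a\Bigl(\frac{\tilde R_e(t)}{R^0_m}\Bigr)+\frac{\alpha_L+\alpha_U}{2t}.
\end{equation}
Here $\tilde R_e(t)$ is the average of all earlier samples of $e$, or zero if there are none. Note that $\alpha_L<\alpha^t_e<\alpha_U$. The CUs play the base unless stated otherwise.

A \emph{window of size $d$} is an interval $[V,2^dV)$. An epoch consists of one exploration window of size $2k+1-Wh$, followed by $W$ signaling windows of size $h=\lceil\sqrt k\rceil$. The constant $W$ depends only on $M,N$ and is fixed below.

\subsubsection{Scheduling}
To \emph{schedule} $J$ items in a window $[V,2^dV)$, place item $i\in\{0,\dots,J-1\}$ at period
\begin{equation}\label{eq:sched}
\bigl\lfloor V\,2^{\,d\cdot\mathrm{frac}(U_k+i/J)}\bigr\rfloor,
\end{equation}
where $\mathrm{frac}$ is the fractional part. These periods are distinct if $J\le T_k/2$, since then $V(2^{d/J}-1)\ge1$. The entries of $\cL_k$ are scheduled and played in the exploration window.

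\subsubsection{Signaling}
A \emph{word} is an integer modulo $T_k$, that is, $k^2$ bits. The \emph{hub} is the matched CU of least index in $\bar\mu_k$, or CU 1 if $\bar\mu_k=\emptyset$. Each signaling window carries one word $z$, either from the hub to another CU or from another CU to the hub.

Suppose that $\bar\mu_k\ne\emptyset$, and let the window be $[V,2^hV)$. The sender draws $j$ uniformly from $\{0,\dots,h-1\}$. It then draws $t^*$ uniformly among the periods of $[2^jV,2^{j+1}V)$ congruent to $z$ modulo $T_k$.
\begin{itemize}
\item If the receiver is matched in the base, the sender offers $\alpha_U$ to the receiver's partner at $t^*$. This is the only period of the window at which the receiver is rejected.
\item Otherwise the sender is the hub. The receiver offers $\alpha_L$ to the hub's partner throughout the window, and the hub stays idle at $t^*$. This is the only period at which the receiver is accepted.
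\end{itemize}
In both cases the receiver learns $z$, and $\mu_t=\bar\mu_k$ for all other $t$ in the window.

If $\bar\mu_k=\emptyset$, the $k^2$ bit positions are scheduled in the window by \eqref{eq:sched}. At each of them, the receiver offers $\alpha_L$ to D2D pair 1. The sender offers $\alpha_U$ to the same pair if the bit is one, and stays idle otherwise.

Message words are always \emph{padded}. To deliver $y$, the sender draws a fresh uniform word $Y$ and sends $Y$ and $Y+y$ in two windows. Each word sent is thus uniform, whatever the message.

In an \emph{exchange}, every other CU sends a message to the hub, and the hub then sends all $M$ messages to every other CU, in a fixed order. Each epoch will contain two exchanges. The number of words in a message will depend only on $M,N$, and this fixes $W$.

\begin{lemma}\label{lem:time}
All messages arrive without error. Given $(\bar\mu_k,\cL_k)$, the following hold uniformly over $t$ in epoch $k$, as $k\to\infty$.

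(i) In the exploration window, each entry of $\cL_k$ is scheduled at $t$ with probability at most $(1+o(1))/(t\ell_k)$.

(ii) In a signaling window, the probability of $\mu_t\ne\bar\mu_k$ is at most $2/(t\sqrt k)$ if $\bar\mu_k\ne\emptyset$, and is $O(k^2/t)$ otherwise.
\end{lemma}
\begin{IEEEproof}
Correct delivery follows from the construction. The seeds for which \eqref{eq:sched} equals $t$ lie in an arc of $\mathbb R/\mathbb Z$ of length $d^{-1}\log_2(1+1/t)$. Their probability is at most
\[
\frac1{td\ln2}+T_k^{-2}=\frac{1+o(1)}{td\ln2},
\]
since $td\le(2k+1)T_{k+1}=o(T_k^2)$. The exploration window has $d\ln2=(1-o(1))\ell_k$, which gives (i). A union bound over $k^2$ bits gives (ii) for the empty base. For a nonempty base, $z$ is uniform and $T_k$ divides $V$. Given $j$, the period $t^*$ is therefore uniform on $[2^jV,2^{j+1}V)$. For $t$ in this interval, $\Pr\{t^*=t\}=1/(h2^jV)\le2/(ht)$.
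\end{IEEEproof}

\subsection{Learning Algorithm}\label{sec:alg}
Set
\[
\delta_k=k^{-1/8},\quad\varepsilon_k=k^{-1/16},\quad\beta_k=\ln T_{k+1}+k^{3/2}.
\]
Decisions use only \emph{test samples}, which are those obtained while playing an entry of a list. After the exploration window of epoch $k$, let $X_1,\dots,X_{s_e}$ be all test samples of $e=(m,n)$ so far, and let $\hat\nu_e$ be their empirical law. The counts $s_e$ are known to all CUs from the lists. Let $\hat\rho_e$ be
\[
\frac1{s_e}\sum_{i\le s_e}\min\{X_i/R^0_m,\,k^{1/4}\},
\]
rounded down to a multiple of $1/k$, and put $\rho^\pm=\hat\rho\pm\delta_k$.

The candidate set $\hat\cS$ consists of the matchings $\mu$ with
\begin{equation}\label{eq:cand}
\rho^-_e>\rho_0\ \ (e\in\mu),\qquad\rho^-_e\le\sigma_e(\mu;\rho^+)\ \ (e\notin\mu).
\end{equation}
It contains every $\rho^-$-stable matching, so it is nonempty. For $\mu\in\hat\cS$ and $e\notin\mu$, put
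\[
\hat K_e(\mu)=K\bigl(\hat\nu_e,\,R^0_m\sigma_e(\mu;\rho^+)\bigr).
\]
Let $\hat w_e(\mu)=0$ if $e$ lies in some member of $\hat\cS$. Otherwise let $\hat w_e(\mu)$ be $\min\{k,1/\hat K_e(\mu)\}$, rounded up to a multiple of $1/k$. A link $e$ is \emph{cleared for $\mu$} if
\begin{equation}\label{eq:clear}
s_e\ge k^3\quad\text{or}\quad\bigl(e\notin\mu\text{ and }s_e\hat K_e(\mu)\ge\beta_k\bigr).
\end{equation}

K\H{o}nig's theorem states that the edges of a bipartite multigraph split into as many matchings as its maximum degree. Hence every nonnegative integer matrix $v$ has a \emph{cover}: a list of $\|v\|$ matchings in which each link $e$ occurs $v_e$ times. The CUs use a common rule to construct covers and a common order on matchings. The \emph{repair list} for epoch $k$ is the cover of the constant matrix $k^3$.

\begin{algorithm}[t]
\caption{Randomly Timed Certification (RTC), epoch $k$}
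\begin{algorithmic}[1]
\State Play $\cL_k$ at its scheduled periods.
\State First exchange: each CU reports its row of $\hat\rho$. All CUs compute $\hat\cS$.
\State Second exchange: for each $\mu\in\hat\cS$, each CU reports its row of $\hat w(\mu)$ and which of its links are cleared for $\mu$. CU 1 also draws and reports a fresh seed $U_{k+1}$.
\State Let $\hat\mu$ be the first $\mu\in\hat\cS$ with
\[\|\hat w(\mu)\|\le\min_{\mu'\in\hat\cS}\|\hat w(\mu')\|+\varepsilon_k.\]
\State If all links are cleared for $\hat\mu$, \emph{adopt} it by setting $\bar\mu_{k+1}=\hat\mu$. Let $\cL_{k+1}$ consist of $(k+1)^3$ copies of each member of $\hat\cS$, followed by the cover of
\[v_e=\bigl\lceil(\hat w_e(\hat\mu)+\varepsilon_k)\,\ell_{k+1}\bigr\rceil.\]
\State Otherwise set $\bar\mu_{k+1}=\bar\mu_k$, and let $\cL_{k+1}$ be the repair list for epoch $k+1$.
\end{algorithmic}
\end{algorithm}

Algorithm 1 describes one epoch. Its lists have length at most $Dk^3$ for a suitable $D$, and its messages fit into a fixed number of words. The first epoch is $k_0=k_0(M,N)$, chosen so that $Wh\le k$ and $Dk^3\le T_k/2$ for all $k\ge k_0$. The CUs are idle before it. It uses the empty base, the repair list and, as the only exception to the rule for seeds, $U_{k_0}=0$.

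We record three facts. First, we may draw the test samples of each link in advance, as an i.i.d.\ sequence independent of everything else. Messages arrive without error, so all bases and lists are functions of these sequences alone. They are thus independent of the seeds, as Lemma~\ref{lem:time} requires. Second, every list contains every link, so
\begin{equation}\label{eq:counts}
k\le s_e\le Dk^4.
\end{equation}
Third, a repair list clears all links. Hence, for $k\ge k_0+2$,
\begin{equation}\label{eq:fresh}
\bar\mu_k\text{ was adopted in epoch }k-1\text{ or }k-2.
\end{equation}

\subsection{Convergence Analysis}
We first collect properties of $K$. The dual formula, the bound in (ii) and a lower-tail version of (iii) are due to \cite{AJG,AJK}. We include a proof for our class of laws.

\begin{lemma}\label{lem:K}
Let $\nu$ be a law on $[0,\infty)$ with finite second moment, and let $\nu^s$ be the empirical law of $s$ independent samples from it.

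(i) $K(\nu,\cdot)$ is finite and convex on $(0,\sqrt B)$.

(ii) If $\nu\in\cP$ has mean $R$, then for $y>0$,
\[
\Pr\{\exists\tau\in(0,R):sK(\nu^s,\tau)\ge y\}\le3(s+1)^2\exp(-y).
\]

(iii) For fixed $\tau\in(0,\sqrt B)$,
\[
\Pr\{|K(\nu^s,\tau)-K(\nu,\tau)|>s^{-1/4}\}=O(\exp(-c\sqrt s)).
\]
\end{lemma}
\begin{IEEEproof}
Fix $\tau\in(0,\sqrt B)$, and write $[x]$ for the unit mass at $x$. For $\tau<x<\sqrt B$ and small $\eta>0$, the law $q_0=\eta\nu+(1-\eta)[x]$ meets both moment constraints strictly, and $\KL(\nu\|q_0)<\infty$. Together with the convexity of $\cP$ and of $\KL(\nu\|\cdot)$, this gives (i). Mixing a feasible law with a small multiple of $[\sqrt B]$ shows that $K$ is unchanged if the constraint $\E_qX>\tau$ is relaxed to $\E_qX\ge\tau$.

\emph{Dual formula.} Let $g_\lambda(x)=1+\lambda_1(\tau-x)+\lambda_2(x^2-B)$. Let $\Lambda$ be the set of $\lambda\in[0,\infty)^2$ for which $g_\lambda\ge0$ on $[0,\infty)$. It is closed and convex and contains $0$. Evaluating at $x=\tau$ and $x=\sqrt B$ shows that it is bounded. We claim that
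\begin{equation}\label{eq:dual}
K(\nu,\tau)=\max_{\lambda\in\Lambda}\E_\nu\ln g_\lambda.
\end{equation}
For $\lambda\in\Lambda$ and feasible $q$ with finite divergence, Jensen's inequality gives $\E_\nu\ln g_\lambda-\KL(\nu\|q)\le\ln\E_qg_\lambda\le0$.

Conversely, minimize the convex functional $\KL(\nu\|q)+\int dq-1$ over finite nonnegative measures $q$ with finite second moment, subject to $\int(\tau-x)\,dq\le0$ and $\int(x^2-B)\,dq\le0$. Normalizing $q$ preserves the constraints and does not increase the functional, so the infimum is $K(\nu,\tau)$. The law $q_0$ is strictly feasible. The Lagrange multiplier theorem for convex programs \cite[Sec.~8.3]{Lue} thus gives $\lambda\ge0$ such that
\[
\KL(\nu\|q)-1+\int g_\lambda\,dq\ge K(\nu,\tau)
\]
for all these measures $q$, feasible or not. Taking $q=\nu+u[x]$ and $u\to\infty$ shows that $g_\lambda(x)\ge0$. Taking $dq=d\nu/(g_\lambda+\eta)$ gives $\E_\nu\ln(g_\lambda+\eta)\ge K(\nu,\tau)$. Letting $\eta\downarrow0$ proves \eqref{eq:dual}.

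\emph{Deviation bound.} Suppose that $f>0$ $\nu$-almost surely and that $\E_\nu[g_\lambda/f]\le1$ for all $\lambda\in\Lambda$. Let $Q$ be the average of $\prod_{i\le s}g_\lambda(X_i)/f(X_i)$ over a uniform $\lambda\in\Lambda$. Then $\E Q\le1$. Let $\hat\lambda$ attain \eqref{eq:dual} for $\nu^s$. The subset $(s\hat\lambda+\Lambda)/(s+1)$ has relative volume at least $(s+1)^{-2}$, and on it $g_\lambda\ge\frac s{s+1}g_{\hat\lambda}$. Since $(1+1/s)^s\le3$, Markov's inequality for $Q$ gives
\begin{multline}\label{eq:mix}
\Pr\Bigl\{sK(\nu^s,\tau)\ge y+\sum_{i\le s}\ln f(X_i)\Bigr\}\\
\le3(s+1)^2\exp(-y).
\end{multline}

If $0<R<\sqrt B$, then (ii) follows from \eqref{eq:mix} with $\tau=R$ and $f=1$, by monotonicity in $\tau$. If $R=\sqrt B$, then $\nu^s=\nu=[\sqrt B]$, so $K(\nu^s,\tau)=0$ for $\tau<R$. The case $R=0$ is vacuous.

For (iii), let $f$ be a maximizing $g_\lambda$ in \eqref{eq:dual}. It is almost surely positive. Optimality gives $\E_\nu\ln(1-u+ug_\lambda/f)\le0$ for all $\lambda\in\Lambda$ and $0<u\le1/2$. Dividing by $u$ and using monotone convergence as $u\downarrow0$, we get $\E_\nu[g_\lambda/f]\le1$. In particular $\E_\nu[1/f]\le1$, and also $\E_\nu f<\infty$. So $\ln f$ has a finite moment generating function on $[-1,1]$. By Chernoff's bound, its sample mean is within $s^{-1/4}/2$ of $K(\nu,\tau)$ except with probability $O(\exp(-c\sqrt s))$. By \eqref{eq:dual}, $K(\nu^s,\tau)$ is at least this sample mean. The upper bound follows from \eqref{eq:mix} with $y=s^{3/4}/2$.
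\end{IEEEproof}

Next consider $\hat\rho_e$. By Hoeffding's inequality, the truncated average of $s$ samples is within $\delta_k/2$ of its expectation except with probability $2\exp(-sk^{-3/4}/2)$. In a $B$-bounded market, truncation lowers the expectation by $O(k^{-1/4})$, and rounding changes the estimate by at most $1/k$. Both are $o(\delta_k)$. By \eqref{eq:counts} and a union bound over $s$, for large $k$ and any $s_0$,
\begin{multline}\label{eq:mean}
\Pr\{s_e\ge s_0,\ |\hat\rho_e-\rho_e|>\delta_k\}\\
\le2Dk^4\exp(-s_0k^{-3/4}/2).
\end{multline}

\begin{lemma}\label{lem:safe}
In every market, $\Pr\{\bar\mu_k\notin\cS\}\to0$. In a $B$-bounded market, this probability is $o(1/T_{k+1})$.
\end{lemma}
\begin{IEEEproof}
Assume only finite means. Truncation and rounding act downward, and their effect on the mean tends to zero. By the Hoeffding bound above and \eqref{eq:counts}, there is a deterministic $\eta_k\to0$ such that $\rho-\eta_k\le\hat\rho\le\rho+\delta_k$ with probability tending to one. On this event, for large $k$, every $\mu\in\hat\cS$ satisfies $\rho_e>\rho_0$ on $\mu$ and $\rho_e\le\sigma_e(\mu;\rho)+\eta_k+3\delta_k$ off $\mu$. There are finitely many matchings, so $\hat\cS\subseteq\cS$ for large $k$. The first claim follows from \eqref{eq:fresh}.

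Now let the market be $B$-bounded. By \eqref{eq:mean}, except with probability $O(k^4\exp(-k^{9/4}/2))$, every link with $s_e\ge k^3$ has $|\hat\rho_e-\rho_e|\le\delta_k$. Assume this, and suppose that an unstable $\mu$ is adopted in epoch $k$. By \eqref{eq:clear}, all links of $\mu$ have $s_e\ge k^3$, so they are acceptable by \eqref{eq:cand}. Some $e\notin\mu$ must then have $\rho_e>\sigma_e(\mu;\rho)$. For large $k$, Lemma~\ref{lem:sm}(iii) gives
\[
\sigma_e(\mu;\rho^+)\le\sigma_e(\mu;\rho)+2\delta_k<\rho_e-2\delta_k.
\]
If $s_e\ge k^3$, this contradicts \eqref{eq:cand}. So $e$ was cleared because $s_eK(\hat\nu_e,\tau)\ge\beta_k$ for some $\tau\in(0,R_e)$. By Lemma~\ref{lem:K}(ii) and a union bound over $e$ and $s\le Dk^4$, this has probability $O(k^{12}\exp(-\beta_k))$. That bound also covers the excepted event, since $\beta_k=O(k^2)$.

Finally, \eqref{eq:fresh} and $T_{k+1}=2^{4k}T_{k-1}$ give
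\[
T_{k+1}\Pr\{\bar\mu_k\notin\cS\}=O\bigl(k^{12}2^{4k}\exp(-(k-2)^{3/2})\bigr),
\]
which tends to zero.
\end{IEEEproof}

\begin{lemma}\label{lem:pass}
Let the market be $B$-bounded with $C^*<\infty$, and let $\mu^\circ$ be the first minimizer in \eqref{eq:C}. With probability $1-o(k^{-3})$, epoch $k$ adopts $\mu^\circ$, and $\cL_{k+1}$ has at most $(C^*+O(\varepsilon_k))\ell_{k+1}$ unstable entries.
\end{lemma}
\begin{IEEEproof}
Let $G_k$ be the event that the following hold in epoch $k$:
\begin{itemize}
\item $|\hat\rho_e-\rho_e|\le\delta_k$ for all $e$;
\item $|K(\hat\nu_e,\tau)-K(\nu_e,\tau)|\le k^{-1/4}$ at $\tau=\tau_e(\mu)$ and at $\tau=(\tau_e(\mu)+\sqrt B)/2$, for all $\mu\in\cS$ and $e\notin\cF$ with $\tau_e(\mu)<\sqrt B$.
\end{itemize}
By \eqref{eq:counts}, \eqref{eq:mean}, Lemma~\ref{lem:K}(iii) and a union bound over $s$, we have $\Pr(G_k^c)=O(\exp(-ck^{1/4}))$.

\emph{Selection.} Assume $G_k$, with $k$ large. Then
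\[
\rho-2\delta_k\le\rho^-\le\rho\le\rho^+\le\rho+2\delta_k.
\]
Every SM therefore satisfies \eqref{eq:cand}. The converse was shown in the proof of Lemma~\ref{lem:safe}, so $\hat\cS=\cS$.

Fix $\mu\in\cS$ and $e\notin\cF$. Write $\tau=\tau_e(\mu)$ and $\hat\tau=R^0_m\sigma_e(\mu;\rho^+)\ge\tau$. If $\tau\ge\sqrt B$, then $\hat K_e(\mu)=\infty$ and $\hat w_e(\mu)=w_e(\mu)=0$. Otherwise $\hat\tau-\tau=O(\delta_k)$. With $\tau'=(\tau+\sqrt B)/2$, convexity gives
\[
0\le K(\hat\nu_e,\hat\tau)-K(\hat\nu_e,\tau)\le\frac{\hat\tau-\tau}{\tau'-\tau}K(\hat\nu_e,\tau').
\]
Consequently
\begin{equation}\label{eq:Khat}
\hat K_e(\mu)=K(\nu_e,\tau)+O(\delta_k).
\end{equation}
Thus $\hat w_e(\mu)=w_e(\mu)+O(\delta_k)$ if $w_e(\mu)<\infty$, and $\hat w_e(\mu)\ge c/\delta_k$ otherwise. Since $\delta_k=o(\varepsilon_k)$ and $\varepsilon_k\to0$, exactly the minimizers of \eqref{eq:C} satisfy the inequality in step 4. Hence $\hat\mu=\mu^\circ$.

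\emph{Adoption.} Now assume $G_j$ for all $\lfloor\sqrt k\rfloor\le j\le k$. This fails with probability $O(k\exp(-ck^{1/8}))=o(k^{-3})$. By $G_{k-1}$, either kind of list $\cL_k$ contains each link of $\cF$ at least $k^3$ times. These links are cleared.

Take $e\notin\cF$ and write $w=w_e(\mu^\circ)<\infty$. If $w=0$, then $\tau_e(\mu^\circ)\ge\sqrt B$, so $\hat K_e(\mu^\circ)=\infty$ and $e$ is cleared. Let $w>0$. For $\lfloor\sqrt k\rfloor\le j<k$, the list $\cL_{j+1}$ contains $e$ either $(j+1)^3$ times or at least $(w+\varepsilon_j-O(\delta_j))\ell_{j+1}$ times. For large $k$, both numbers are at least $(w+\varepsilon_k/2)\ell_{j+1}$. Summing over $j$ gives
\[
s_e\ge(w+\varepsilon_k/2)(\ln T_{k+1}-O(k)).
\]
By \eqref{eq:Khat}, $\hat K_e(\mu^\circ)\ge1/w-O(\delta_k)$. Therefore
\[
s_e\hat K_e(\mu^\circ)\ge\ln T_{k+1}+c\,\varepsilon_kk^2\ge\beta_k
\]
for large $k$. All links are cleared, and $\mu^\circ$ is adopted.

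Since $\hat\cS=\cS$, the unstable entries of $\cL_{k+1}$ all belong to the cover in step 5. Its length is at most $(C^*+O(\varepsilon_k))\ell_{k+1}$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
RTC is uncoupled and has the following properties.

(a) In every market, $p_t\to0$, and $\alpha^t_e\to\alpha^*_e$ almost surely for every link $e$.

(b) In every $B$-bounded market, $p_t=O(\ln t/t)$. In particular, RTC is uniformly good.

(c) In every $B$-bounded market with at least one acceptable link,
\[
\limsup_{t\to\infty}\,tp_t=\lim_{T\to\infty}\frac{\E Z_T}{\ln T}=C^*.
\]

(d) In every $B$-bounded market with $C^*<\infty$, almost surely $\bar\mu_k=\mu^\circ$ for all but finitely many $k$, and $|\alpha^t_e-\alpha^*_e|=O(\sqrt{\ln\ln t/t})$ as $t\to\infty$ for every $e\in\mu^\circ$.
\end{theorem}
\begin{IEEEproof}
All information is passed through acceptances and rejections, so RTC is uncoupled. Let $t$ lie in epoch $k$, and let $u_k\le Dk^3$ be the number of unstable entries of $\cL_k$. In the exploration window, Lemma~\ref{lem:time}(i) gives
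\begin{equation}\label{eq:pt}
p_t\le\Pr\{\bar\mu_k\notin\cS\}+(1+o(1))\frac{\E u_k}{t\ell_k}.
\end{equation}
With Lemma~\ref{lem:time}(ii), we get $p_t\le\Pr\{\bar\mu_k\notin\cS\}+O(k^2/t)$ throughout the epoch. Since $k^2\le\log_2t$ and $t<T_{k+1}$, Lemma~\ref{lem:safe} proves (b) and the first part of (a). Each link is sampled infinitely often. The strong law and the continuity of $a$ prove the second part of (a).

For (c), Theorem~\ref{thm:lower} applies because of (b). It remains to show that $\limsup_ttp_t\le C^*$ when $C^*<\infty$; summing over $t$ then gives the limit of $\E Z_T/\ln T$. By Lemma~\ref{lem:pass},
\[
\E u_k\le(C^*+o(1))\ell_k+Dk^3\cdot o(k^{-3}).
\]
So \eqref{eq:pt} and Lemma~\ref{lem:safe} give $tp_t\le C^*+o(1)$ in exploration windows. An acceptable link blocks the empty matching, so every stable base is nonempty. In signaling windows we therefore have
\[
tp_t\le t\Pr\{\bar\mu_k\notin\cS\}+2/\sqrt k=o(1).
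\]

The first part of (d) follows from Lemma~\ref{lem:pass} and the Borel--Cantelli lemma. Epoch $k$ has $O(k^3)$ periods with $\mu_t\ne\bar\mu_k$. Almost surely, each $e\in\mu^\circ$ thus has $t-O(\ln^2t)$ samples by period $t$. The law of the iterated logarithm and the Lipschitz continuity of $a$, applied to \eqref{eq:offer}, complete the proof.
\end{IEEEproof}

\begin{remark}\label{rem:public}
Suppose that the base station announces $\mu_t$, as in \cite{Yuan}. A matched sender can then signal by staying idle at $t^*$, and an unmatched sender by offering $\alpha_U$ to D2D pair 1. The receiver needs no extra proposals. The bound $2/(t\sqrt k)$ in Lemma~\ref{lem:time}(ii) now holds for the empty base too, so (c) holds in every $B$-bounded market. The theorem in \cite{Yuan} is phrased for the matching that the chosen relays would produce under the exact offers $\alpha^*_e$. In this variant no two CUs choose the same relay except at signal times, so our upper bounds hold for that matching as well.
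\end{remark}

\subsection{Implementation Issues}
RTC needs no control channel, and all its offers lie in $[\alpha_L,\alpha_U]$. It needs no horizon, no preference gap and no fading model. It does use a common clock and distinct CU indices, and the CUs are assumed to follow the protocol.

As in \cite{Yuan}, the guarantees are asymptotic. Our parameters were chosen to keep the proofs short, and they make the initial transient far too long for direct deployment. The computation of $\hat\cS$ may also require enumerating matchings. Finally, $C^*$ is optimal for the class $\cP$. Knowledge of a parametric fading model could permit a smaller constant.

\section{Markets Without Acceptable Links}
The timing signals rely on a receiver that can listen without disturbing the matching. If no link is acceptable, every proposal makes the matching unstable. We show that this obstacle affects all uncoupled algorithms. The argument bounds the common randomness of two CUs by their mutual information, in the manner of \cite{AC}.

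\begin{theorem}\label{thm:empty}
Let $M,N\ge2$ and $\eta>0$. There is a $B$-bounded market with no acceptable link and with $0<C^*<\infty$, in which every uniformly good uncoupled algorithm satisfies
\[
\limsup_{t\to\infty}tp_t\ge(1-\eta)\min\{M,N\}\,C^*.
\]
\end{theorem}
\begin{IEEEproof}
Let every $R^0_m$ equal $x$, and let every $\nu_e$ be the unit mass $[x]$, where $\tau=\rho_0x<\sqrt B$. Then $\cS=\{\emptyset\}$ and $C^*=\max\{M,N\}w$, with $w=1/K([x],\tau)>0$. A law $q\in\cP$ with mean above $\tau$ has variance at most $B-\tau^2$. By Chebyshev's inequality, $q(\{x\})\le(B-\tau^2)/(\alpha_L\tau)^2$. Hence $w\to0$ as $\tau\uparrow\sqrt B$. Choose $x$ so that $M^3Nw\le\eta$. Put $\kappa=\limsup_ttp_t$. Since $MNw=\min\{M,N\}C^*$, we may assume that $\kappa\le MNw$.

Let $V^t_m$ consist of all the private randomness of CU $m$ and the answers it has received before $t$. Samples are constant, so $V^t_m$ determines its action at $t$. The CU proposes with probability at most $p_t$, and only then does it receive a binary answer. The conditional entropy of its new observation given $V^t_m$ is thus at most $p_t$ nats. For $m\ne m'$, initial independence and the chain rule give
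\begin{equation}\label{eq:info}
I(V^t_m;V^t_{m'})\le2\sum_{s<t}p_s\le(2\kappa+o(1))\ln t.
\end{equation}

Fix an integer $A\ge2$. Call a period \emph{crowded} if at least two CUs propose in it. Let $\Theta$ be the first crowded period in $[t,t^A]$ if there is one and both $m$ and $m'$ propose in it. Let $\Theta=0$ otherwise. Let $J$ be the number of proposals of $m$ in $[t,\Theta]$, with $J=0$ if $\Theta=0$.

Every proposal in $[t,\Theta)$ is accepted. We can therefore recover $\Theta$ from $V^t_m$ and $J$, by simulating CU $m$ with all proposals accepted until its $J$th proposal. Since $\E J\le\E Z_{t^A}=O(\ln t)$,
\[
H(\Theta\mid V^t_m)\le H(J)\le1+\ln(1+\E J)=o(\ln t).
\]
The same holds for $m'$. By \eqref{eq:info},
\begin{align*}
H(\Theta)&\le I(V^t_m;V^t_{m'})+H(\Theta\mid V^t_m)+H(\Theta\mid V^t_{m'})\\
&\le(2\kappa+o(1))\ln t.
\end{align*}
For large $t$, each nonzero value of $\Theta$ has probability at most $(\kappa+1)/t$. So $H(\Theta)\ge\Pr\{\Theta\ne0\}\ln(t/(\kappa+1))$, and $\Pr\{\Theta\ne0\}\le2\kappa+o(1)$. By a union bound over pairs of CUs, $[t,t^A]$ contains a crowded period with probability at most $M^2\kappa+o(1)$.

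Fix $0<v<w$. By \eqref{eq:need}, with probability tending to one, every link is sampled at least $vA\ln t$ times by period $t^A$. If moreover $[t,t^A]$ has no crowded period, counting samples gives
\[
Z_{t^A}+MZ_{t-1}\ge MNvA\ln t.
\]
Taking expectations and letting $t\to\infty$ yields $\kappa(A+M)\ge(1-M^2\kappa)MNvA$. Now let $A\to\infty$ and $v\uparrow w$. Since $M^2\kappa\le\eta$, we obtain $\kappa\ge(1-\eta)MNw$.
\end{IEEEproof}

By Remark~\ref{rem:public}, the constant $C^*$ is attainable in the same market once the matching is announced. The loss in Theorem~\ref{thm:empty} is therefore caused by the absence of the broadcast.

\section{Conclusion}
We have strengthened the convergence theorem of \cite{Yuan} to an exact rate and removed its broadcast requirement. Under a second-moment bound, the optimal probability of instability at period $t$ is $C^*/t$ to first order, in the sense of the upper limit. A single acceptable link is enough for uncoupled CUs to attain it, and without one they may be unable to. The exact uncoupled constant for markets without acceptable links remains open, as does attaining $C^*$ after a short transient.

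\begin{thebibliography}{99}
\bibitem{Yuan} Y. Yuan, T. Yang, H. Feng, and B. Hu, ``Learning for matching game in cooperative D2D communication with incomplete information,'' arXiv:1905.05368, 2019.
\bibitem{LMJ} L. T. Liu, H. Mania, and M. I. Jordan, ``Competing bandits in matching markets,'' in \emph{Proc. AISTATS}, 2020.
\bibitem{LRMJ} L. T. Liu, F. Ruan, H. Mania, and M. I. Jordan, ``Bandit learning in decentralized matching markets,'' \emph{J. Mach. Learn. Res.}, vol. 22, 2021.
\bibitem{MSM} C. Maheshwari, S. Sastry, and E. Mazumdar, ``Decentralized, communication- and coordination-free learning in structured matching markets,'' in \emph{Proc. NeurIPS}, 2022.
\bibitem{KL} F. Kong and S. Li, ``Player-optimal stable regret for bandit learning in matching markets,'' in \emph{Proc. SODA}, 2023.
\bibitem{Basu} S. Basu, ``Competing bandits in matching markets via super stability,'' arXiv:2506.15926, 2025.
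\bibitem{CGZ} J. Chen, M. Gao, and Z. Zhang, ``Decentralized dynamic stable matching,'' arXiv:2610.41912, 2026.
\bibitem{ES} S. R. Etesami and R. Srikant, ``Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach,'' arXiv:2407.21294, 2024.
\bibitem{SFM} V. Shah, B. L. Ferguson, and J. R. Marden, ``Learning optimal stable matches in decentralized markets with unknown preferences,'' arXiv:2409.04669, 2024.
\bibitem{ACF} P. Auer, N. Cesa-Bianchi, and P. Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Mach. Learn.}, vol. 47, 2002.
\bibitem{ZHZ} J. Zhan, Y. Han, and Z. Zhang, ``Last-iterate analyses of FTRL with the 1/2-Tsallis entropy in stochastic bandits,'' arXiv:2510.22819, 2025.
\bibitem{LR} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, vol. 6, 1985.
\bibitem{BK} A. N. Burnetas and M. N. Katehakis, ``Optimal adaptive policies for sequential allocation problems,'' \emph{Adv. Appl. Math.}, vol. 17, 1996.
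\bibitem{GL} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{DK} R. Degenne and W. M. Koolen, ``Pure exploration with multiple correct answers,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{AJG} S. Agrawal, S. Juneja, and P. Glynn, ``Optimal $\delta$-correct best-arm selection for heavy-tailed distributions,'' in \emph{Proc. ALT}, 2020.
\bibitem{AJK} S. Agrawal, S. Juneja, and W. M. Koolen, ``Regret minimization in heavy-tailed bandits,'' in \emph{Proc. COLT}, 2021.
\bibitem{BCL} S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, ``Bandits with heavy tail,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{BP} E. Boursier and V. Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{PW} A. Proutiere and P.-A. Wang, ``An optimal algorithm for multiplayer multi-armed bandits,'' arXiv:1909.13079, 2019.
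\bibitem{AV} V. Anantharam and S. Verd\'u, ``Bits through queues,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, 1996.
\bibitem{Lue} D. G. Luenberger, \emph{Optimization by Vector Space Methods}. Wiley, 1969.
\bibitem{AC} R. Ahlswede and I. Csisz\'ar, ``Common randomness in information theory and cryptography, Part II: CR capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 44, 1998.
\end{thebibliography}

\end{document}
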